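# A Sharp Scaling Law for Sparsely Activated Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparsely activated layer stores $T$ units and evaluates only $A$ of them on each input. We determine the width of the dense layer that it can replace. Our targets are the rotation-invariant Gaussian functions on the sphere in $\mathbb R^d$, which include wide random networks of any depth and activation. The answer is a single water-filling formula in $A$, $T$, the expert size and $d$. It is sharp up to subpolynomial factors as the dimension and the degree of approximation grow, at any relative rate. The upper bound is attained by an untrained locality sensitive hashing (LSH) router. The lower bound allows trained experts and routers, provided that the network tolerates a small amount of dropout.

As a consequence, we settle for such networks the question of Baykal et al. on dense and sparse models of equal total size. Matching the dense layer of width $P$ that spans the polynomials of degree $\ell$ takes $P^{1+o(1)}/(1+2\ell/d)^d$ active units. This is $P^{o(1)}$ when $d\ll\log P$, and $P^{1-o(1)}$ when $d\gg\log P$. The main tool is an uncertainty principle for systems of spherical harmonics whose constant depends on neither dimension nor degree.

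## 1 Introduction

A Mixture of Experts (MoE) layer [10, 23] has two sizes. Its total size $T$ sets the memory cost, and its active size $A$ sets the cost of a forward pass. How wide is the dense layer that does the same job? Empirical scaling laws [6, 17, 25] indicate that the answer depends on both sizes, and also on how finely the layer is cut into experts.

Theory has described the two extremes. Baykal, Dikkala, Panigrahy, Rashtchian and Wang [1] introduced the Data-Dependent Sparse Model (DSM). They proved that on low-dimensional Lipschitz targets, an LSH table matches a dense layer of similar total size while reading one bucket. They asked whether, in general, a dense model is more powerful than a sparse model with equally many trainable parameters. At the other extreme, Boix-Adserà [2] gave a high-dimensional target on which a router with few configurations saves at most a constant factor. Our goal is the whole trade-off between these extremes.

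**Our Results.** Let $P\approx\binom{d+\ell}{\ell}$ be the width that a dense layer needs in order to fit a target up to degree $\ell$. Consider a sparse layer whose experts have $m\approx\binom{d+j}{j}$ units each. Put $u=1+2j/d$ and $v=1+2\ell/d$. We prove that the sparse layer matches the dense one if and only if

$$
\log\frac PA\ \le\ \int_0^1\min\Big\{\log\frac TA,\ \frac d2\log\frac{v^2-b^2}{u^2-b^2}\Big\}\,db, \tag{1}
$$

up to an additive $o(\log P)$.

Theorem 4.1 gives the construction. It works for every square-integrable target, and a forward pass takes time $AP^{o(1)}$, hashing included. Theorem 4.2 gives the converse for every rotation-invariant Gaussian target. It allows any activation, any number of active experts, and trained routers too small to store the target. It requires that the experts do not rely on very large cancellations. We express this by measuring the loss under dropout, whose rate may be as small as $P^{-o(1)}$.

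The law has three consequences.

1. *Equal total size.* When $T=P^{1+o(1)}$, the largest possible saving in active units is $(1+2\ell/d)^d$. For $\ell=d$, a dense layer of width $4^d$ can be replaced by a sparse one with about $(4/3)^d$ active units, and no fewer.
2. *LSH is optimal.* In [1], LSH routing is a device for the analysis. On these targets, no learned router in our model achieves a better exponent.
3. *Granularity changes the exponent.* Smaller experts strictly help until an explicit size is reached. For $\ell=d$, top-1 routing needs total size about $P^{1.34}$ to reach the active size that small experts reach at total size $P$.

Finally, Theorem 4.6 proves a lower bound of the same form for networks of any depth, with no dropout, in terms of their number of routes.

**Related Work.** Approximation upper bounds for MoEs on structured or smooth targets appear in [1, 26, 27]. Jelassi et al. [14] separate sparse from dense transformers on graph problems. Boix-Adserà and Rigollet [3] separate MoEs of different granularity, using targets that are themselves MoEs. The closest lower bound is [2]: under Gaussian inputs, a hard-gated MoE with at most $e^{cd}$ expert configurations needs $d/2$ active neurons to approximate the identity. We share with [2, 3] the idea that a function remains complex on every region that is not too small. These works do not give a matching trade-off among total size, active size and expert size.

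Our construction averages unbiased estimates over hash tables, as Charikar and Siminelakis [5] do for kernel densities. Our uncertainty principle is related to the moment bound of Kirshner and Samorodnitsky [16] for one polynomial on the cube, and to the fixed-dimension bounds of Frank and Sabin [11] for orthonormal systems. Its proof uses an auxiliary Gaussian inequality, which we derive from King's tensorization [15] and the doubling argument of Lieb and Carlen [4, 19]. See [8, 12] for related Gaussian optimality theorems for Schatten norms. Theorem 4.6 uses the rectangle method of [20], and its trade-off is analogous to the one between classical and quantum compression rates in [13].

## 2 Preliminaries

Inputs are drawn from the uniform probability measure $\sigma$ on $S^{d-1}$, with $d\ge9$. If this sphere lies in a subspace of a larger space, then $d$ is the intrinsic dimension. We write $\|\cdot\|$ for the $L^2(\sigma)$ norm and $C$ for absolute constants.

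Let $H_k$ be the space of spherical harmonics of degree $k$, with dimension $N_k$ and projection $\Pi_k$. We write $f_k=\Pi_kf$, and refer to [7] for standard facts. Define

$$P_k=\frac{(d+k)^{d+k}}{d^dk^k}.$$

We have $\binom{d+k}k\le P_k\le(d+k+1)\binom{d+k}k$ and $N_k\ge\binom{d+k-2}k$. Hence $N_k\le P_k\le\frac12(d+2k)^3N_k$. Throughout, $\ell\ge1$ is a degree, $P=P_\ell$, and $n=d+2\ell$. If $d,\ell\to\infty$ at any relative rate, then $n=P^{o(1)}$.

An *isotropic target* is a random function

$$f=\sum_{k\ge0}\sqrt{\alpha_k/N_k}\ \sum_{i\le N_k}\xi_{k,i}Y_{k,i},\qquad \alpha_k\ge0,\quad\sum_k\alpha_k=1,$$

where the $Y_{k,i}$ are an orthonormal basis of $H_k$ and the $\xi_{k,i}$ are independent standard Gaussians. Up to scale, the infinite-width limit of a random fully connected network has this form [18]. Let $\tau_\ell=\sum_{k\ge\ell}\alpha_k$.

A dense layer of $P$ units $(1+\langle w,x\rangle)^\ell$ with Gaussian weights $w$ almost surely spans all polynomials of degree at most $\ell$. Training its top layer therefore gives expected error $\tau_{\ell+1}$. This is our dense baseline.

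### 2.1 Sparse Model with Trainable Routing

An *architecture* of size $(s,t,m)$ has $t$ experts with $m$ units each. It computes

$$g(x)=g_0(x;z)+\sum_{i=1}^tg_i(x),\qquad g_i(x)=\mathsf{mask}_i(x;z,\kappa_i)\,\big\langle a_i,\phi_i(x;z,\kappa_i,\theta_i)\big\rangle .$$

The maps $g_0$, $\mathsf{mask}_i\in\{0,1\}$ and $\phi_i\in\mathbb R^m$ are arbitrary square-integrable functions of $x$, fixed before the target is drawn. The trainable parameters are:

- a shared string $z$ of $W$ bits;
- for each expert, a key $\kappa_i$ of $B\ge1$ bits and inner weights $\theta_i$ of $Bm$ bits;
- for each expert, unrestricted real top weights $a_i\in\mathbb R^m$.

A parameter setting is *admissible* if at most $s$ experts are active on average over $x$. Here $1\le s\le t$. The active and total sizes are $A=sm$ and $T=tm$.

Suppose each $g_i$ with $i\ge1$ is multiplied by independent noise of mean one and variance $\eta$. Dropout at rate $p$, for example, has $\eta=p/(1-p)$. The expected squared error is then

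$$\mathsf{Loss}_\eta(g)=\|f-g\|^2+\eta\sum_{i=1}^t\|g_i\|^2 .$$

### 2.2 Hash-based Routing

Rogers [22] proved that for $d\ge9$ and $0<\rho<1$, the unit ball is covered by at most $C_0d^{5/2}\rho^{-d}$ balls of radius $\rho$, where $C_0\ge 1$ is absolute. Given $r<1$ and an integer $q\ge1$, take such a cover with $\rho=r^{1/q}$.

To hash $x_0=x$, let $y_i$ be the center nearest to $x_{i-1}$, and put $x_i=(x_{i-1}-y_i)/\rho$ for $i=1,\dots,q$. The bucket is $(y_1,\dots,y_q)$. Its *pole* $c(x)$ is the direction of $\sum_i\rho^{i-1}y_i$, a point within distance $r$ of $x$. So the angle between $x$ and $c(x)$ is acute and has sine at most $r$.

There are at most $M=(C_0d^{5/2})^qr^{-d}$ buckets, and hashing takes time $O(qdM^{1/q})$. An *LSH table* is this partition after a uniformly random rotation. An *LSH architecture* adds up polynomials stored in the buckets of independent tables.

### 2.3 The Dense-Equivalent Size

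For $u\ge1$, let

$$h(u)=\frac{u+1}2\log\frac{u+1}2-\frac{u-1}2\log\frac{u-1}2=\frac12\int_0^1\log\frac{u^2-b^2}{1-b^2}\,db .$$

Then $P_k=e^{dh(1+2k/d)}$. Define $u$ by $m=e^{dh(u)}$, and let $v=1+2\ell/d$. Put

$$\psi(b)=\frac d2\log\frac{v^2-b^2}{u^2-b^2},\qquad\Psi(R)=\int_0^1(\psi(b)-R)_+\,db .$$

Note that $\int_0^1\psi=\log(P/m)$, and that $\psi$ is increasing when $m<P$. With $R=\log(T/A)$, define

$$D=A\exp\int_0^1\min\{R,\psi(b)\}\,db,\qquad\text{so that}\qquad\frac DP=se^{-\Psi(R)}. \tag{2}$$

Condition (1) says that $D\ge P$. The ratio $D/P$ is nonincreasing in $\ell$. The value of $P$ at which it crosses one is the dense-equivalent size.

## 3 Simulating Standard Layers

**DSM and Top-$K$ layers.** The model of [1] with a fixed bottom layer is the case $m=1$, $W=0$. The features and the mask can be arbitrary, so this includes Top-$K$ selection among random units.

**MoE and Switch layers.** Let $\theta_i$ hold the hidden weights of expert $i$, with $B$ equal to $d$ times the bit precision. For deeper experts, count all their weights in $m$. Let $z$ hold the trained router, and absorb the softmax gate values into $\phi_i$. A linear router has $W=TB/m$. Always-active experts and earlier dense layers also go into $z$.

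**Threshold routers.** If an expert decides whether to fire from its own trained vector and bias, these form its key. Keys do not count toward $W$.

**Networks without dropout.** If $\sum_i\|g_i\|^2\le\Gamma$, then $\|f-g\|^2\ge\mathsf{Loss}_\eta(g)-\eta\Gamma$. Taking $\eta$ to be a small negative power of $P$, Theorem 4.2 yields the same threshold for the plain squared error whenever $\Gamma\le P^{o(1)}$. This holds, for example, if the gates form a convex combination and the expert outputs are bounded by $P^{o(1)}$.

## 4 LSH Attains the Optimal Trade-off Between Total and Active Size

We begin with two non-asymptotic bounds, both governed by $D/P$. Proofs are deferred to the appendices.

**Theorem 4.1.** *For all integers $\ell,m,q\ge1$ and $1\le s\le t$, there is a random LSH architecture of size at most $(s,t,m)$ with the following property. For every $f\in L^2(\sigma)$ and $0\le\eta\le1$, training only the top weights gives*

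$$\mathbb E\,\mathsf{Loss}_\eta(g)\le\|f_{>\ell}\|^2+n^{Cq}\,\frac PD\,\|f\|^2 .$$

*At most $s$ experts are active on every input. A forward pass takes $n^Cs(m+qt^{1/q})$ arithmetic operations.*

A single bucket does not approximate $f$. It keeps a small part of $f$, chosen so that by symmetry its rescaled output is an unbiased estimate of $f_{\le\ell}(x)$. Averaging over tables then removes the variance.

**Theorem 4.2.** *For every architecture of size $(s,t,m)$, every isotropic target, every $\ell\ge1$ and every $\eta>0$,*

$$\mathbb E_f\ \inf_g\ \mathsf{Loss}_\eta(g)\ \ge\ \tau_\ell-\frac{50\,n^3(B+\log_2t)}{\eta}\cdot\frac DP-4\sqrt{\frac W{N_\ell}},$$

*where the infimum is over all admissible parameter settings.*

A typical expert is active on a set of measure $s/t$. We must bound how much of the target $m$ units can capture on such a set, whatever its shape. The next theorem does this.

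**Theorem 4.3 (Uncertainty principle).** *Let $1\le m\le P$, and let $\{Y_i\}$ be at most $m$ orthonormal functions in $H_\ell$. For $0<b<1$,*

$$\Big\|\sum_iY_i^2\Big\|_{L^{1/(1-b)}(\sigma)}\le2m\exp\int_0^b\psi .$$

*Consequently, every set $K$ with $\sigma(K)=e^{-R}$ satisfies*

$$\sum_i\int_KY_i^2\,d\sigma\le2P\,\sigma(K)\,e^{-\Psi(R)}.$$

For the next two corollaries, let $d,\ell\to\infty$, and assume

$$T\le P^{O(1)},\qquad B\le P^{o(1)},\qquad P^{-o(1)}\le\eta\le1,\qquad W\le P^{1-\Omega(1)} .$$

Some bound on $W$ is necessary, since $P^{1+o(1)}$ shared bits can store $f_{\le\ell}$.

**Corollary 4.4 (Scaling law).** *Fix $\delta>0$, and let $f$ be any isotropic target.*

1. *If $D\ge P^{1+\delta}$, an LSH architecture has expected loss at most $\tau_{\ell+1}+P^{-\Omega(1)}$, with a forward pass of time $AP^{o(1)}$.*
2. *If $D\le P^{1-\delta}$, every architecture has expected loss at least $\tau_\ell-P^{-\Omega(1)}$.*

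We now compare dense and sparse models of equal total size.

**Corollary 4.5.** *Let $\alpha_\ell=1$, so that the dense layer of width $P$ represents $f$ exactly.*

1. *An LSH architecture with $T\le P^{1+o(1)}$ and $A\le P^{1+o(1)}/v^d$ has expected loss $o(1)$.*
2. *Every architecture with $T\le P^{1+o(1)}$ and expected loss at most $1-\Omega(1)$ has $A\ge P^{1-o(1)}/v^d$.*
3. *If $d/\log P\to\infty$, expected loss at most $1-\Omega(1)$ requires $A\ge P^{1-o(1)}$, even when $T$ is any fixed power of $P$.*

Our last results need no dropout and allow any depth. Consider a network whose parameters are the shared string $z$ and one further bit string of any length. A forward pass reads bits of this second string adaptively. Its choices and its output are arbitrary functions of $x$, $z$ and the bits read so far. The sequence of positions read is the *route*.

**Theorem 4.6.** *Suppose there are at most $N$ possible routes, each reading at most $A'\ge1$ bits. Define $\Psi$ using $m=A'+\lceil\log_2N\rceil$. Then every isotropic target satisfies*

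$$\mathbb E_f\ \inf_g\|f-g\|^2\ \ge\ \tau_\ell-9\,n^{3/2}e^{-\Psi(\log N)/2}-4\sqrt{W/N_\ell}.$$

**Corollary 4.7.** *Let $d\to\infty$, with $\ell/d$ and $(\log N)/d$ tending to positive constants. Define $u_*>1$ and $m_*$ by*

$$u_*^2-1=N^{-2/d}(v^2-1),\qquad m_*=e^{dh(u_*)} .$$

*Fix $\delta>0$. A top-1 layer with $N$ experts and $m_*e^{\delta d}$ active bits has expected error at most $\tau_{\ell+1}+e^{-\Omega(d)}$. Every network with $N$ routes, $m_*e^{-\delta d}$ active bits and $W\le P^{1-\delta}$ has expected error at least $\tau_\ell-e^{-\Omega(d)}$.*

## 5 Discussion

**The critical dimension.** At equal total size, the optimal active size is $P^{1-(\log v)/h(v)+o(1)}$. Since $h(v)=(\log P)/d$, the exponent depends only on $d/\log P$. The table evaluates it. The last column is the total size $m_*N$ that a top-1 layer needs for the same active size.

| $\ell/d$ | $d/\log P$ | Active size when $T\approx P$ | Total size for top-1 routing |
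|---|---|---|---|
| 10 | 0.30 | $P^{0.09}$ | $P^{1.14}$ |
| 1 | 0.72 | $P^{0.21}$ | $P^{1.34}$ |
| 0.1 | 2.98 | $P^{0.46}$ | $P^{2.12}$ |
| 0.01 | 17.8 | $P^{0.65}$ | $P^{5.36}$ |

**The best expert size.** By (2), $D\le T$, with equality exactly when $u\le v(A/T)^{1/d}$. In this range, a stored unit is worth as much as a dense unit, and further splitting gains nothing. Outside it, $D$ strictly decreases as the experts grow at fixed $A$ and $T$. This agrees qualitatively with the diminishing returns to granularity measured in [17].

**Limitations.** The bounds differ by powers of $n$. They determine exponents, and are not sharp when $d$ or $\ell$ stays bounded. The lower bounds concern isotropic targets, and structured data may favor sparse or learned routing more. We do not analyze gradient training. We also do not prove (1) for many active experts when $\eta=0$ and cancellations are unbounded. That case is a question about linear data structures with unbounded coefficients, which is tied to matrix rigidity [9].

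## 6 Conclusion

We determined the dense-equivalent size of a sparse layer on isotropic targets, as a function of its total size, active size, expert size and dimension. Random hashing with polynomial experts attains it. Sparse layers that tolerate dropout match dense layers of equal total size with $P^{o(1)}$ active units exactly when $d=o(\log P)$.

Two questions remain. Can unbounded cancellation among many experts beat (1)? And what replaces (1) for deep networks with too many routes for Theorem 4.6 to be informative?

## A Proofs of the Upper and Lower Bounds

### A.1 Proof of the LSH Upper Bound

Let $Z_{k,x}\in H_k$ be the reproducing kernel, so that $f_k(x)=\langle f,Z_{k,x}\rangle$ and $\|Z_{k,x}\|^2=N_k$. Given a pole $c$, write $x=c\cos\varphi+\omega\sin\varphi$ with $\omega\in S^{d-2}$ orthogonal to $c$. Then $H_k$ is the orthogonal sum, over $0\le i\le k$, of the spaces

$$\{F_{k,i}(\varphi)Y(\omega):Y\text{ a harmonic of degree }i\},\qquad F_{k,i}(\varphi)\propto\sin^i\!\varphi\ C_{k-i}^{(i+d/2-1)}(\cos\varphi).$$

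Here $C^{(\lambda)}_k$ is the Gegenbauer polynomial, and we normalize $\|F_{k,i}\|=1$.

Fix $0\le j<\ell$, and let $\Pi_{k,c}$ project onto the summands with $i\le j$. Its range lies in the span of at most $\binom{d-1+j}j\le P_j$ features. Each feature is a Gegenbauer polynomial in $\langle c,x\rangle$ times a monomial in the coordinates orthogonal to $c$. Define

$$\gamma_k(\varphi)=\frac{\|\Pi_{k,c}Z_{k,x}\|^2}{N_k},\qquad U=j+\frac d2,\qquad V=\ell+\frac d2,\qquad r_0=\frac{\sqrt{(U-1)(U-2)}}{V-1}.$$

Let $\psi_j$ and $\Psi_j$ denote $\psi$ and $\Psi$ for $m=P_j$.

**Lemma A.1.** *If $k\le\ell$, $\varphi\le\pi/2$ and $\sin\varphi\le r\le r_0$, then $\gamma_k(\varphi)\ge n^{-C}e^{-\Psi_j(d\log(1/r))}$.*

**Proof of Theorem 4.1.** If $m\ge P$, then $D/P=s$, and we use $s$ experts each equal to $f_{\le\ell}/s$. Otherwise choose $j<\ell$ with $P_j\le m<P_{j+1}$. Since $\log P_j$ is concave in $j$, we have $m/P_j\le P_1\le e(d+1)$.

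Let $R=\log(t/s)$ and $R'=\max\{R,d\log(1/r_0)\}$. Since $r_0\ge(1-4/d)U/V$, we have $d\log(1/r_0)\le\psi_j(0)+6$. Also, $\psi_j-\psi$ is nonnegative with integral $\log(m/P_j)$. Therefore

$$R'+\Psi_j(R')=\int_0^1\max\{R',\psi_j\}\le R+\Psi(R)+C\log n. \tag{3}$$

Use the hash of Section 2.2 with $r=e^{-R'/d}$, so that $M\le n^{Cq}e^{R'}$. Take $\nu=\lfloor t/((\ell+1)M)\rfloor$ independent tables. If $\nu=0$, then (2) and (3) give $D/P\le n^{Cq}$, and $g=0$ suffices. So assume $\nu\ge1$.

Each bucket holds one expert for each degree $k\le\ell$. There are at most $t$ experts in total, and $(\ell+1)\nu\le te^{-R}=s$ are active. The time bound follows from $M\le t$.

Let $\bar\gamma_k$ be the average of $\gamma_k(\angle(y,c(y)))$ over $y\sim\sigma$. A table with rotation $O$ has poles $c_O(x)=Oc(O^{-1}x)$. Its active expert of degree $k$ outputs $X_k(x)/\nu$, where

$$X_k(x)=\bar\gamma_k^{-1}\big(\Pi_{k,c_O(x)}f\big)(x)=\bar\gamma_k^{-1}\big\langle f,\Pi_{k,c_O(x)}Z_{k,x}\big\rangle .$$

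The function $\mathbb E_O\Pi_{k,c_O(x)}Z_{k,x}\in H_k$ is invariant under rotations fixing $x$. It is therefore a multiple of $Z_{k,x}$. Pairing with $Z_{k,x}$ shows that the multiple is $\bar\gamma_k$. Hence $\mathbb EX_k=f_k$ and $\mathbb Eg=f_{\le\ell}$.

By Schur's lemma, $\mathbb E_O\langle f\circ O,Y\rangle^2=\|f_k\|^2\|Y\|^2/N_k$ for every $Y\in H_k$. Substituting $x=Oy$ gives $\mathbb E\|X_k\|^2=\|f_k\|^2/\bar\gamma_k$. The tables are independent, and the buckets of one table are disjoint. With Cauchy–Schwarz over the degrees, this yields

$$\mathbb E\,\mathsf{Loss}_\eta(g)\le\|f_{>\ell}\|^2+\frac{\ell+1+\eta}\nu\sum_{k\le\ell}\frac{\|f_k\|^2}{\bar\gamma_k}.$$

By Lemma A.1, the last term is at most $n^{Cq}e^{R'+\Psi_j(R')}\|f\|^2/t$. Now apply (3) and (2). ∎

It remains to prove the lemma.

**Proof of Lemma A.1.** If $k\le j$, then $\gamma_k=1$. Otherwise, replacing $\ell$ by $k$ increases $r_0$ and decreases $\Psi_j$ and $n$. Since $\Psi_j$ is nonincreasing, we may assume $k=\ell$ and $\sin\varphi=r$. In this proof, write $R=d\log(1/r)$ and $u=2U/d$.

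Let $N_i'$ be the dimension of the degree-$i$ harmonics on $S^{d-2}$. The numbers $p_i=N_i'F_{\ell,i}(\varphi)^2/N_\ell$ are the law of a random degree $J$, and $\gamma_\ell(\varphi)=\Pr[J\le j]$.

*Small angles.* Let $\bar C_{k,d}$ be the Gegenbauer polynomial of $S^{d-1}$, scaled to equal one at $1$. Decomposing the reproducing kernel gives

$$\bar C_{\ell,d}(1-r^2+r^2y)=\sum_ip_i\,\bar C_{i,d-1}(y).$$

The $\nu$-th derivative of $\bar C_{k,d}$ at $1$ is $\prod_{i<\nu}\frac{(k-i)(k+d-2+i)}{d-1+2i}$. Differentiating $\nu\ge1$ times at $y=1$, we obtain

$$\mathbb E\prod_{i<\nu}(J-i)(J+d-3+i)\le\frac{d-2}{d-1}\,\big(r^2\ell(\ell+d)\big)^\nu. \tag{4}$$

This holds at every angle, with $r=\sin\varphi$.

If $r^2\ell(\ell+d)\le j(j+d)$, then $\mathbb EJ(J+d-3)\le j(j+d-1)$. On the event $J>j$, we have $J(J+d-3)\ge j(j+d-1)+d-2$. Markov's inequality gives $\gamma_\ell\ge n^{-2}$. Similarly, $r^2\ell(\ell+d)\le1$ gives $\gamma_\ell\ge1/2$. In the remaining case, $r>1/n$ and $R<\psi_j(1)$.

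*Larger angles.* We bound $p_j$ from below. Let $y(\theta)$ be the multiple of $F_{\ell,j}(\theta)\sin^{d/2-1}\theta$ that is positive near zero and has $\int_0^\pi y^2=1$. We have $N_j'\ge P_j/n^4$ and $\int_0^\pi\sin^{d-2}\theta\,d\theta\ge1/d$. Thus

$$p_j\ge n^{-C}(P_j/P)\,e^Ry(\varphi)^2. \tag{5}$$

The Gegenbauer equation [24, (4.7.11)] reads

$$y''=Qy,\qquad Q(\theta)=\frac{(U-1)(U-2)}{\sin^2\theta}-(V-1)^2 .$$

On $(0,\pi/2]$, the function $Q$ decreases and vanishes at $\varphi_0=\arcsin r_0$. So $y$ is positive and increasing on $(0,\varphi_0]$. The zeros of the Gegenbauer factor are real and lie to the left of $\cos\varphi_0$, so that factor decreases in $\theta$ on this interval. Hence $0\le y'(\varphi)\le(U/r)\,y(\varphi)$.

On $[\varphi_0,\pi/2]$, the function $E_1=y^2+y'^2/(1-Q)$ satisfies $E_1'\le2yy'/(1-Q)\le E_1$. Since $\int_0^{\pi/2}y^2=1/2$, it follows that $E_1(\varphi_0)\ge1/C$.

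On $[\varphi,\varphi_0]$, the function $E_2=y'^2+(1+Q)y^2$ satisfies

$$E_2'\le2(1+2Q)yy'\le2(1+\sqrt Q)E_2 .$$

Also $E_2(\varphi_0)=E_1(\varphi_0)$ and $E_2(\varphi)\le n^Cy(\varphi)^2$. Therefore

$$y(\varphi)^2\ge n^{-C}\exp\Big(-2\int_\varphi^{\varphi_0}\sqrt Q\,d\theta\Big).$$

Since $(U-1)/U\le(V-1)/V$, on this interval we have

$$2\sqrt Q\le d\cdot b(\theta)\cot\theta,\qquad b(\theta)=\frac{\sqrt{u^2-v^2\sin^2\theta}}{\cos\theta}.$$

The value $b(\theta)$ solves $\psi_j(b)=d\log(1/\sin\theta)$. Changing variables gives

$$2\int_\varphi^{\varphi_0}\sqrt Q\,d\theta\le\int_{\psi_j(0)}^R\psi_j^{-1}=\int_0^1(R-\psi_j)_+ .$$

Insert this in (5). The resulting exponent is $-\int\psi_j+R-\int(R-\psi_j)_+=-\Psi_j(R)$. ∎

### A.2 Proof of the Sparse Lower Bound

Let $F=f_{\ge\ell}$. Its covariance $\Sigma=\sum_{k\ge\ell}(\alpha_k/N_k)\Pi_k$ has trace $\tau_\ell$ and operator norm at most $1/N_\ell$. For a set $K$, the operator $\Sigma_K=1_K\Sigma1_K$ has trace $\tau_\ell\sigma(K)$. Let $\Pi_K$ project onto its top $m$ eigenvectors in $L^2(K)$. We ignore sets of measure zero.

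Define

$$\Lambda(\mu)=n^3\mu\,e^{-\Psi(\log(1/\mu))}=n^3\exp\Big(-\int_0^1\max\{\log(1/\mu),\psi\}\Big),\qquad\Lambda_K=\Lambda(\sigma(K)).$$

The function $\Lambda$ is nondecreasing, and $\Lambda(\mu)/\mu$ is nonincreasing. Hence $\Lambda(\mu)\le(1+\mu t/s)\Lambda(s/t)$. It follows that

$$\sum_{i=1}^t\sigma(K_i)\le s\quad\Longrightarrow\quad\sum_{i=1}^t\Lambda_{K_i}\le2n^3se^{-\Psi(\log(t/s))}. \tag{6}$$

**Lemma A.2.** *The top $m$ eigenvalues of $\Sigma_K$ sum to at most $\Lambda_K$. In particular, every other eigenvalue is at most $\Lambda_K/m$.*

**Lemma A.3.** *Let $\Delta_z$, for $z\in\{0,1\}^W$, be nonnegative 1-Lipschitz functions of $F$. If $\mathbb E\Delta_z^2\ge\tau$ for every $z$, where $\tau\le1$, then $\mathbb E\min_z\Delta_z^2\ge\tau-4\sqrt{W/N_\ell}$.*

**Proof of Theorem 4.2.** Fix $z$, and define

$$\Delta_z(F)^2=\inf_g\Big(\|F-g_{\ge\ell}\|^2+\eta\sum_{i\ge1}\|g_i\|^2\Big),$$

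where $g$ ranges over admissible networks with shared string $z$. We discard strings with no such network. The function $\Delta_z$ is 1-Lipschitz, and $\min_z\Delta_z^2$ is a lower bound on the loss.

Expert $i$ is active on a set $K_i$ determined by $\kappa_i$. Its output lies in a space $\mathcal E_i\subset L^2(K_i)$ of dimension at most $m$, determined by $(\kappa_i,\theta_i)$. Since $2\langle F,g_i\rangle-\eta\|g_i\|^2\le\|\Pi_{\mathcal E_i}F\|^2/\eta$, we have

$$\Delta_z^2\ge\|F\|^2-2\langle F,g_0\rangle-\frac1\eta\sup_g\sum_i\|\Pi_{\mathcal E_i}F\|^2. \tag{7}$$

Let $L=B+\log_2t$. Over all experts, there are at most $2^L$ possible sets $K$ and at most $2^{L+Bm}$ possible pairs $(K,\mathcal E)$. For each pair, put

$$X=\frac{\|\Pi_KF\|^2}{\Lambda_K},\qquad X'=\frac{\|\Pi_{\mathcal E}(1_K-\Pi_K)F\|^2}{\Lambda_K}.$$

Then $\|\Pi_{\mathcal E}F\|^2\le2(X+X')\Lambda_K$.

By Lemma A.2, $X$ is a nonnegative Gaussian quadratic form of mean at most one, so $\mathbb Ee^{X/4}\le\sqrt2$. The form $X'$ has rank at most $m$ and eigenvalues at most $1/m$, so $\mathbb Ee^{mX'/4}\le2^{m/2}$. Bounding each maximum by a sum of exponentials gives

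$$\mathbb E\max X\le(4\log2)\big(\tfrac12+L\big),\qquad\mathbb E\max X'\le(4\log2)\big(\tfrac12+2L\big).$$

Thus $2\,\mathbb E(\max X+\max X')\le25L$. By (6), the supremum in (7) has mean at most $50Ln^3D/P$. The first two terms of (7) have mean $\tau_\ell$, because $g_0$ is fixed by $z$. Lemma A.3 finishes the proof. ∎

**Proof of Lemma A.2.** Let $R=\log(1/\sigma(K))$. If $\Psi(R)\le3/2$, the trace bound suffices. Otherwise $m<P$, and $\{b:\psi(b)>R\}$ is an interval with endpoints $b_0$ and $1$.

We claim that $d(1-b_0)\ge3$. This is clear if $b_0=0$. If $b_0>0$, then $\psi(b_0)=R$ and

$$\frac32<\Psi(R)\le\frac d2\int_{b_0}^1\log\frac{1-b_0}{1-b}\,db=\frac{d(1-b_0)}2 .$$

Replacing $\ell$ by $k\ge\ell$ raises $\psi$ everywhere by at least $d\log((d+2k)/n)$. By the claim, it raises $\Psi(R)$ by at least $3\log((d+2k)/n)$.

The operators $1_K\Pi_k1_K$ and $\Pi_k1_K\Pi_k$ have the same nonzero eigenvalues. By Theorem 4.3, the top $m$ eigenvalues of $1_K\Pi_k1_K/N_k$ therefore sum to at most

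$$\frac{2P_k}{N_k}\,\sigma(K)\,e^{-\Psi(R)}\Big(\frac n{d+2k}\Big)^3\le\Lambda_K .$$

The sum of the top $m$ eigenvalues is subadditive, and $\sum_k\alpha_k\le1$. ∎

**Proof of Lemma A.3.** We may assume $W\ge1$. As a function of the variables $\xi$, each $\Delta_z$ is $N_\ell^{-1/2}$-Lipschitz. The Gaussian Poincaré inequality gives $\mathbb E\Delta_z\ge\mu$, where $\mu=(\tau-1/N_\ell)_+^{1/2}\le1$. Gaussian concentration gives

$$\mathbb E\min_z\Delta_z\ge\mu-\sqrt{(2\log2)W/N_\ell}.$$

By Jensen's inequality, $\mathbb E\min_z\Delta_z^2\ge\mu^2-2\sqrt{(2\log2)W/N_\ell}$, which implies the claim. ∎

### A.3 Proofs of the Corollaries

**Proof of Corollary 4.4.** Apply Theorem 4.1 with $q=\lceil\sqrt{\log P/\log n}\,\rceil$. Both $n^{Cq}$ and $t^{1/q}$ are then $P^{o(1)}$. After averaging over $f$, some fixed choice of rotations attains the bound. The second part follows from Theorem 4.2, since $N_\ell=P^{1-o(1)}$. ∎

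**Proof of Corollary 4.5.** Put $G=d\log v$. For $m=1$, we have $G=\psi(0)\le\int_0^1\psi=\log P$.

For part 1, take $m=1$, $s=\lceil n^{(C+1)q}P/v^d\rceil$ and $t=\lfloor sv^d\rfloor$, with $q$ as above. Then $R\le\psi(0)$, so $D=t$. Apply Theorem 4.1.

In parts 2 and 3, Theorem 4.2 forces $D\ge P^{1-o(1)}$. For every $m$, Bernoulli's inequality gives

$$\psi(b)\le\frac d2\log\Big(1+\frac{v^2-1}{1-b^2}\Big)\le\frac G{1-b}.$$

In part 2, for each fixed $\epsilon\in(0,1)$,

$$o(\log P)=\log\frac TD=\int_0^1(R-\psi)_+\ge\epsilon\Big(R-\frac G{1-\epsilon}\Big).$$

Hence $R\le G+o(\log P)$, and $A=Te^{-R}\ge De^{-R}\ge P^{1-o(1)}/v^d$.

In part 3, $v\to1$, so $G/\log P=(\log v)/h(v)\to0$. Since $R=O(\log P)$,

$$\log\frac DA\le\int_0^1\min\Big\{R,\frac G{1-b}\Big\}db\le G\Big(1+\log_+\frac RG\Big)=o(\log P).\qquad∎$$

## B An Uncertainty Principle for Spherical Harmonics

We transfer the problem to $\mathbb R^d$, where it tensorizes. Symbols introduced in this appendix are local to it.

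Let $\mathcal H$ be the reproducing kernel Hilbert space of $e^{-|x-y|^2/2}$ on $\mathbb R^d$. It is a tensor product of one-dimensional copies. With the unitary Fourier transform, its norm is

$$\|F\|_{\mathcal H}^2=(2\pi)^{-d/2}\int|\hat F(\xi)|^2e^{|\xi|^2/2}\,d\xi .$$

Let $E_x$ be the rank-one projection with $\langle F,E_xF\rangle_{\mathcal H}=F(x)^2$, and put $\mathsf K[w]=\int w(x)E_x\,dx$. For an operator, $\|\cdot\|_p$ denotes the Schatten norm.

**Lemma B.1.** *Let $0<a,b<1$. Every nonnegative $w\in L^1\cap L^{1/b}(\mathbb R^d)$ satisfies $\|\mathsf K[w]\|_{1/a}\le C_*^d\|w\|_{1/b}$, where*

$$C_*=\sup_{\omega>0}\ \sqrt{2\pi}\,(2\pi b)^{-b/2}\,\frac{(2\sinh\omega)^b}{(2\sinh(\omega/a))^a}.$$

**Proof of Theorem 4.3.** We allow real $m$, and by continuity we may assume $m>1$, so that $u>1$. Set

$$q=\frac1{1-b},\quad U=\frac{du}2,\quad V=\frac{dv}2,\quad\beta=\frac{db}2,\quad\Theta(y)=\frac{(y+\beta)^{y+\beta}}{(y-\beta)^{y-\beta}}.$$

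Direct integration gives $\Theta(V)/\Theta(U)=\exp\int_0^b\psi$.

*Step 1: orthonormal systems in $\mathcal H$.* Let $\omega_0=\operatorname{artanh}(b/u)$, $\omega_1=\operatorname{artanh}(1/u)$ and $a=\omega_0/\omega_1$. The expression defining $C_*$ has logarithmic derivative $b\coth\omega-\coth(\omega/a)$, which vanishes at $\omega_0$. The ratio $\tanh(\omega/a)/\tanh\omega$ is decreasing, because $y/\sinh y$ is. So $\omega_0$ is the global maximizer.

We have $h(u)=u\omega_1-\log(2\sinh\omega_1)$ and $\sinh\omega_0=\beta/\sqrt{U^2-\beta^2}$. Hence

$$C_*^dm^{-a}=\Big(\sqrt{2\pi}\,(2\pi b)^{-b/2}(2\sinh\omega_0)^be^{-u\omega_0}\Big)^d=\frac{(2\pi)^{d/2}(\beta d/\pi)^\beta}{\Theta(U)}.$$

For at most $m$ orthonormal $F_i\in\mathcal H$, Hölder's inequality for Schatten norms gives $\int w\sum_iF_i^2\le m^{1-a}\|\mathsf K[w]\|_{1/a}$. By Lemma B.1 and duality,

$$\Big\|\sum_iF_i^2\Big\|_{L^q(\mathbb R^d)}\le m\,\frac{(2\pi)^{d/2}(\beta d/\pi)^\beta}{\Theta(U)}. \tag{8}$$

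*Step 2: transfer to the sphere.* Extend each $Y_i$ to a homogeneous harmonic polynomial, and let

$$F_i(x)=Y_i(x)e^{-c|x|^2/2},\qquad c=\frac{2\beta}{V+\beta}.$$

Hecke's identity gives $\hat F_i(\xi)=(-\mathrm i)^\ell c^{-V}Y_i(\xi)e^{-|\xi|^2/(2c)}$. Put $\Omega=\pi^{d/2}/\Gamma(d/2)$ and $z=q\ell+d/2=q(V-\beta)$. Integrating in polar coordinates shows that the $F_i$ are orthogonal in $\mathcal H$, and that

$$\|F_i\|_{\mathcal H}^2=\frac{\Omega\,\Gamma(V)}{(2\pi)^{d/2}\big(c(1-c/2)\big)^V},\qquad\Big\|\sum_iF_i^2\Big\|_{L^q(\mathbb R^d)}=\Big(\frac{\Omega\,\Gamma(z)}{(qc)^z}\Big)^{1/q}\Big\|\sum_iY_i^2\Big\|_{L^q(\sigma)}.$$

Applying (8) to the normalized $F_i$, we get

$$\Big\|\sum_iY_i^2\Big\|_{L^q(\sigma)}\le\frac m{\Theta(U)}\cdot\frac{(\beta d/\pi)^\beta\,\Omega^b\,\Gamma(V)}{\big(c(1-c/2)\big)^V}\Big(\frac{(qc)^z}{\Gamma(z)}\Big)^{1/q}.$$

Stirling's bounds give

$$\Omega^b\le\Big(\frac{2\pi e}d\Big)^\beta\Big(\frac V{2\pi}\Big)^{b/2},\qquad\Gamma(V)\le e^{1/12}\Big(\frac V{2\pi}\Big)^{-1/2}\Big(\frac Ve\Big)^V,$$

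$$\Big(\frac{(qc)^z}{\Gamma(z)}\Big)^{1/q}\le\Big(\frac{qV}{2\pi}\Big)^{(1-b)/2}\Big(\frac{ec}{V-\beta}\Big)^{V-\beta}.$$

The powers of $V/2\pi$ cancel. Substituting the value of $c$ leaves

$$\Big\|\sum_iY_i^2\Big\|_{L^q(\sigma)}\le e^{1/12}q^{1/(2q)}\,m\,\frac{\Theta(V)}{\Theta(U)}\le2m\exp\int_0^b\psi .$$

*Step 3: small sets.* By Hölder's inequality,

$$\sum_i\int_KY_i^2\,d\sigma\le2m\,\sigma(K)\exp\Big(\int_0^b\psi+(1-b)R\Big).$$

Since $\psi$ is nondecreasing, the infimum of the exponent over $b$ is $\int_0^1\min\{R,\psi\}=\log(P/m)-\Psi(R)$. ∎

**Proof of Lemma B.1.** Write $p=1/a$ and $r=1/b$.

*Tensorization.* King's argument [15] shows that positive semidefinite matrices satisfy

$$\Big\|\sum_iA_i\otimes B_i\Big\|_p\le\Big\|\sum_i\|B_i\|_pA_i\Big\|_p .$$

We recall it. Scale so that $\|B_i\|_p=1$. Let $S=[A_1^{1/2},A_2^{1/2},\dots]$ and $\mathsf D=\bigoplus_iI\otimes B_i$. The Lieb–Thirring trace inequality gives

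$$\operatorname{Tr}\big((S\otimes I)\mathsf D(S\otimes I)^*\big)^p\le\operatorname{Tr}\big(((S^*S)^p\otimes I)\mathsf D^p\big)=\operatorname{Tr}(S^*S)^p=\operatorname{Tr}\Big(\sum_iA_i\Big)^p .$$

By approximation, the inequality extends to integrals that converge in trace norm. Splitting off the first coordinate of $\mathbb R^d$, we obtain

$$\|\mathsf K[w]\|_p\le\|\mathsf K[w_1]\|_p,\qquad w_1(x)=\|\mathsf K[w(x,\cdot)]\|_p . \tag{9}$$

By induction on $d$, it suffices to prove the lemma for $d=1$.

*A maximizer exists after damping.* Fix $\delta>0$, and let $e_\delta(x)=e^{-\delta|x|^2}$. Let $C_\delta$ be the supremum of $\|\mathsf K[e_\delta w]\|_p$ over $w\ge0$ with $\|w\|_r\le1$.

The operator-valued function $e_\delta(x)E_x$ is a limit of step functions in $L^{r'}$, where $r'$ is conjugate to $r$. So $w\mapsto\mathsf K[e_\delta w]$ is a compact map. By weak compactness, a maximizer $w$ exists, and $\|w\|_r=1$.

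Choose $S\ge0$ of unit dual Schatten norm with $\operatorname{Tr}(S\,\mathsf K[e_\delta w])=C_\delta$. Equality in Hölder's inequality forces $w^r\propto(e_\delta\operatorname{Tr}SE_x)^{r'}\le e_\delta^{r'}$. Thus the probability density $w^r$ has finite variance.

*Some maximizer is Gaussian.* Define

$$w_2(x,y)=w\Big(\frac{x+y}{\sqrt2}\Big)\,w\Big(\frac{y-x}{\sqrt2}\Big),\qquad\tilde w(x)=\|w_2(x,\cdot)\|_r .$$

Both the kernel and $e_\delta$ are rotation invariant on $\mathbb R^2$. Hence, by (9) and the monotonicity of $\mathsf K$,

$$C_\delta^2=\|\mathsf K[e_\delta w_2]\|_p\le C_\delta\,\|\mathsf K[e_\delta\tilde w]\|_p .$$

So $\tilde w$ is also a maximizer. Moreover, $\tilde w^r$ is the density of $(X-X')/\sqrt2$, where $X$ and $X'$ are independent with density $w^r$.

Iterating produces the densities of normalized sums of independent, identically distributed symmetric variables. When the summands have a density and finite variance, these densities converge in $L^1$ to a Gaussian [21]. Their $r$-th roots then converge in $L^r$. Hence a centered Gaussian $w_*$ is a maximizer, and $C_\delta\le\|\mathsf K[w_*]\|_p/\|w_*\|_r$.

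*The Gaussian value.* Up to scale, $w_*(x)=e^{-2x^2\sinh^2\omega}$ for some $\omega>0$. The operator $\mathsf K[w_*]$ has the same nonzero eigenvalues as the kernel

$$\sqrt{w_*(x)}\,e^{-(x-y)^2/2}\sqrt{w_*(y)}=\exp\Big(xy-\tfrac12(x^2+y^2)\cosh2\omega\Big).$$

By Mehler's formula, these are $\sqrt{2\pi}\,e^{-(2k+1)\omega}$ for $k\ge0$. Therefore

$$\|\mathsf K[w_*]\|_p=\frac{\sqrt{2\pi}}{(2\sinh(\omega/a))^a},\qquad\|w_*\|_r=\frac{(2\pi b)^{b/2}}{(2\sinh\omega)^b}.$$

This gives $C_\delta\le C_*$. Letting $\delta\to0$ proves the lemma. ∎

## C Networks of Any Depth

**Proof of Theorem 4.6.** We use the notation of Appendix A.2. Condition on $f_{<\ell}$, which is independent of $F$, and fix $z$.

A route, together with the values read along it, determines the set $K$ of inputs consistent with them and the output function $g_K$ on that set. There are at most $N2^{A'}\le2^m$ such pairs $(K,g_K)$. Every parameter setting uses at most $N$ of them, and their sets partition the sphere. We may discard pairs whose output is not square-integrable.

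For each pair, let

$$Y=\|(1_K-\Pi_K)(f-g_K)\|\le\|1_K(f-g_K)\| .$$

By Lemma A.2, $\mathbb EY^2\ge\tau_\ell\sigma(K)-\Lambda_K$, and $Y$ is $\sqrt{\Lambda_K/m}$-Lipschitz in $\xi$. The Poincaré inequality gives $(\mathbb EY)^2\ge\tau_\ell\sigma(K)-2\Lambda_K$.

Let $X$ be the maximum of $(\mathbb EY-Y)_+^2/\Lambda_K$ over all pairs. Gaussian concentration gives $\Pr[X\ge y]\le2^me^{-my/2}$, so $\mathbb EX\le4$. For all pairs simultaneously,

$$Y^2\ge\tau_\ell\sigma(K)-2\Lambda_K-2\sqrt{\sigma(K)\Lambda_KX}.$$

Sum this over the partition. By (6), $\sum\Lambda_K\le\epsilon$, where $\epsilon=2n^3e^{-\Psi(\log N)}$. Cauchy–Schwarz gives

$$\mathbb E\inf_g\|f-g\|^2\ge\tau_\ell-2\epsilon-4\sqrt\epsilon .$$

So the left side is at least $\tau_\ell-6\sqrt\epsilon$, the case $\epsilon>1$ being trivial. Apply Lemma A.3 to $\Delta_z=\inf_g\|f-g\|$, and average over $f_{<\ell}$. ∎

**Proof of Corollary 4.7.** For the lower bound, $u$ is bounded away from $u_*$ from below. Thus

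$$\psi(b)-\log N=\frac d2\log\frac{(v^2-b^2)(u_*^2-1)}{(u^2-b^2)(v^2-1)}=\Omega(d)$$

on a fixed interval ending at $b=1$. Hence $\Psi(\log N)=\Omega(d)$, and Theorem 4.6 applies.

For the upper bound, use one table from Section 2.2 with $q=1$ and $M=N$, so that $r=(1+o(1))N^{-1/d}$. Let $j_*=d(u_*-1)/2$. Then $r^2\ell(\ell+d)=(1+o(1))\,j_*(j_*+d)$.

Fix a small $\epsilon>0$, and take $j=\lceil j_*+2\epsilon d\rceil$. Apply (4) at each degree $k\le\ell$ with $\nu=\lfloor\epsilon d\rfloor$. Whenever $\sin\varphi\le r$, Markov's inequality gives

$$1-\gamma_k(\varphi)\le\Big(\frac{r^2\ell(\ell+d)}{(j-\nu)(j+d-3)}\Big)^\nu=e^{-\Omega(d)}.$$

Let the expert with pole $c$ output $\sum_{k\le\ell}\Pi_{k,c}f$. The expected error is

$$\tau_{\ell+1}+\sum_{k\le\ell}\alpha_k(1-\bar\gamma_k)\le\tau_{\ell+1}+e^{-\Omega(d)}.$$

In an orthonormal basis, each expert has at most $(\ell+1)P_j$ Gaussian coefficients of variance at most one. Clipping and rounding each to $O(d)$ bits adds $e^{-\Omega(d)}$ to the error. For small enough $\epsilon$, the number of active bits is at most $m_*e^{\delta d}$. ∎
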